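# When Does Misspecified Bayesian Learning Have Robust Comparative Statics?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh (2025) gives conditions under which a positive shock raises the steady-state estimate of a misspecified learner with one unknown parameter. We ask which misspecifications admit any prediction of this kind. We consider Markov decision processes with finitely many states, an interval of actions and smooth positive transitions, and agents with increasing policies and no ties. Under identification and two nondegeneracy conditions, some continuously differentiable, nowhere constant statistic of Berk–Nash equilibrium rises under every positive shock if and only if the best-fit model depends on the policy through one increasing index. Up to rescaling, that index is then the only such statistic. With at least two parameters and two informative states, the condition fails for a generic true process. When it fails and the parameters are shared across states, there is an agent for whom a small subsidy lowers the action in every state. Her equilibrium is unique, and forward-looking Bayesian learning reaches it almost surely.

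*JEL classification:* C61, D83.

> *… the problem of stability of equilibrium is intimately tied up with the problem of deriving fruitful theorems in comparative statics.* — Samuelson (1941)

## 1 Introduction

An agent whose model is misspecified draws conclusions that depend on her own behavior. A change in incentives therefore affects her twice. It changes what she does at given beliefs, and through the data it changes what she believes. An analyst may well be able to sign the first effect, while knowing too little about preferences to say how behavior responds to beliefs.

Ghosh (2025, Theorem 2) offers this analyst a prediction in the misspecified Markov decision processes of Esponda and Pouzo (2021). Call a shock *positive* if it raises optimal actions at every belief. In a monotone environment with a scalar parameter, where stochastically higher data give a higher estimate, a positive shock raises the least and greatest equilibrium estimates. Nothing is assumed about the direction in which beliefs move actions. Ghosh suggests that his results extend to several parameters once the assumptions on inference are adapted.

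We ask the converse question. Fix the true process and the family of models. Is there *any* statistic of steady-state behavior that every positive shock raises, whoever the agent is? If so, which statistics are they?

Theorem 1 answers both questions for smooth finite-state environments that satisfy identification and nondegeneracy conditions, and for agents with increasing policies and no ties. Let $B(g)$ be the model that best fits the data generated by the policy $g$. A robust statistic exists exactly when the Jacobian of $B$ is everywhere a column vector times a nonnegative row vector. This local test is equivalent to a global representation $B=\psi\circ I$ with $I$ scalar and increasing. The index $I(g)$ is the distance that the best-fit model travels as the policy rises from zero to $g$, and every robust statistic is an increasing function of it. In the one-parameter monotone case, the estimate is thus the only quantity that can be signed.

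Theorem 2 shows how badly prediction can fail when the test does. If the parameters are shared across states, some agent responds to a small subsidy by lowering her long-run action in every state. Her equilibrium is unique, and she learns it almost surely from every full-support prior. Theorem 3 shows that the test fails generically once there are two parameters and two informative states. With one parameter, an arbitrarily small misspecification can make it fail.

**Related literature.** Berk–Nash equilibrium is due to Esponda and Pouzo (2016, 2021). Besides Ghosh, Heidhues, Kőszegi and Strack (2018) and Echenique and Li (2025) obtain comparative statics for particular misspecifications. These results give sufficient conditions. We know of no earlier characterization of the environments in which such results are possible.

That a scalar increasing aggregate suffices is the idea of Acemoglu and Jensen (2013, 2015), building on Milgrom and Roberts (1994). Our sufficiency step is their argument. Our contribution is to show that such an aggregate is necessary, to construct it from a local condition, and to prove it unique. Deriving necessary conditions by ranging over a class of problems follows Milgrom and Shannon (1994); Whitmeyer (2026) does so for risk preferences.

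It is well known that stability alone does not sign comparative statics in several dimensions. Echenique (2002) and Christensen (2019) give further conditions that do. In our problem the feedback cannot be chosen freely: inference is fixed, and responses to beliefs must come from a dynamic program with payoffs defined on observables. Our convergence proof uses the ideas of Berk (1966) and the action-frequency approach of Esponda, Pouzo and Yamamoto (2021).

**Outline.** Section 2 gives the framework and Section 3 two examples. Section 4 states the results, Section 5 returns to the examples, and Section 6 concludes. Appendix A contains preliminaries and Appendix B the proofs.

## 2 General Framework

The states are $\mathbb S=\{1,\dots,n\}$ with $n\ge2$, the actions are $\mathbb X=[0,1]$, and $\Theta\subset\mathbb R^d$ is compact. An *environment* consists of a true process $Q(s'|s,x)$ and models $Q_\theta(s'|s,x)$, $\theta\in\Theta$. All are strictly positive and smooth in $(x,\theta)$ on a neighborhood of $\mathbb X\times\Theta$. A process is *monotone* if it is stochastically increasing in $(s,x)$. We assume monotonicity only where we say so.

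An *agent* is a continuous payoff $u(s,x,s')$ and a discount factor $\beta\in(0,1)$. For a belief $\mu$ on $\Theta$, let $G(s,\mu)$ be her set of optimal actions in the decision process with transitions $\int Q_\theta\,\mu(d\theta)$.

For a distribution $m$ on $\mathbb S\times\mathbb X$, the *best-fit models* are the minimizers of
$$K(m,\theta)=\int\sum_{s'}Q(s'|s,x)\ln\frac{Q(s'|s,x)}{Q_\theta(s'|s,x)}\;m(ds,dx).$$
The distribution $m$ is *stationary* if its state marginal equals $\int Q(\cdot|s,x)\,dm$.

**Definition 1.** A stationary $m$ is a *Berk–Nash equilibrium* if, for some belief $\mu$ supported on its best-fit models, $x\in G(s,\mu)$ for all $(s,x)$ in the support of $m$.

**Definition 2.** A change from agent $0$ to agent $1$ is a *positive shock* if $G^1(s,\mu)$ dominates $G^0(s,\mu)$ in the strong set order for all $s,\mu$. It is *admissible* if, in addition:

1. Both correspondences are increasing in $s$ in that order.
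2. There are closed intervals $\Gamma_s$, containing $G^0(s,\mu)$ and $G^1(s,\mu)$ for all $\mu$, with the following property. Both correspondences are single-valued at every belief supported on the best-fit models of a stationary distribution that uses only actions from $\Gamma_s$ in each state $s$.

The first requirement is what Ghosh's Assumptions 1 and 2 are used to obtain. The second excludes ties at the beliefs that the agents' range of behavior can generate. It holds whenever optimal actions are unique.

The set of *policies* is $\mathcal G=\{g\in[0,1]^n:g_1\le\dots\le g_n\}$. A policy $g$ has a true transition matrix $Q_g$, a stationary state distribution $\pi_g$, and a stationary state-action distribution $m_g$. Before and after an admissible shock, every equilibrium is $m_g$ for some $g\in\mathcal G$, so we speak of equilibrium policies.

**Definition 3.** A *statistic* is a $C^1$ function $\Lambda:\mathcal G\to\mathbb R$ that is not constant on any nonempty open set. It is *robust* if every admissible positive shock weakly raises both the infimum and the supremum of $\Lambda$ over equilibrium policies.

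Natural candidates are the action in a given state, the mean action, the mean state, and a coordinate of the best-fit model.

A policy $g$ is *regular* if $K(m_g,\cdot)$ has a unique minimizer $B(g)$, which is interior to $\Theta$ and has a positive definite Hessian. Regularity is an open property, and $B$ is smooth near regular policies. At a regular $g$, define the $n\times d$ matrices
$$J_s=\partial_\theta Q_\theta(\cdot|s,x),\qquad J_s'=\partial_x\partial_\theta Q_\theta(\cdot|s,x),$$
and the $n\times n$ matrices
$$P_{sr}=Q_\theta(r|s,x),\qquad P'_{sr}=\partial_xQ_\theta(r|s,x),$$
all evaluated at $x=g_s$ and $\theta=B(g)$. State $s$ is *informative* if $J_s\ne0$, and it *identifies the parameter* if $J_s$ has rank $d$.

**Definition 4.** A regular policy is *relevant* if, for every state $s$, the rows of $J_s$ and of the matrices $J_r$ with $P'_{sr}\ne0$ together span $\mathbb R^d$.

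Relevance says that every parameter can matter for every decision, either directly or through a state whose probability the agent thinks she affects. It holds if every state identifies the parameter. It also holds if the Fisher information is nonsingular and the agent thinks that her action affects every transition probability.

## 3 Motivating Examples

**Example 1 (Treating the state as exogenous).** A firm faces demand $s\in\{1,2,3\}$ and chooses marketing effort $x$. With $e(y)=y/(2+y)$, the true process is
$$\begin{aligned}Q(\cdot|1,x)&=\left(\tfrac14+e(1-x),\ \tfrac12-e(1-x),\ \tfrac14\right),\\ Q(\cdot|2,x)&=\left(\tfrac14,\ \tfrac12,\ \tfrac14\right),\\ Q(\cdot|3,x)&=\left(\tfrac14,\ \tfrac12-e(x),\ \tfrac14+e(x)\right).\end{aligned}$$
This process is monotone. The firm believes that demand is i.i.d. with an unknown distribution $\theta$ that gives each state probability at least $1/10$, so $d=2$. For every $m$ the best-fit model is $\int Q\,dm$. It is unique and stochastically increasing in $m$. For $0\le p\le1/6$, let
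$$u_p(s,x,s')=x\left(ps+16\cdot\mathbf 1\{s'=2\}-\tfrac{11}2\right)-\tfrac12x^2+16s'.$$
This payoff is supermodular in $(s,x)$ and increasing in $s$ and $s'$. The optimal action is the projection of $ps+16\theta(2)-11/2$ onto $[0,1]$, so a rise in $p$ is an admissible positive shock.

Solving for the stationary distribution gives
$$\pi_g=\tfrac18\,(3-g_1,\ 3+g_1-g_3,\ 2+g_3).$$
In equilibrium, $g_s$ is therefore the projection of $\frac12+ps-2(g_3-g_1)$. Since $0\le g_3-g_1\le2p$, the projection does not bind. The unique equilibrium is
$$g^p=\left(\tfrac12-3p,\ \tfrac12-2p,\ \tfrac12-p\right).$$
A higher return to effort lowers effort in every state. It also lowers the distribution of demand and the firm's estimate of it. With two parameters, identification and monotone inference are not enough.

**Example 2 (Neglected persistence).** A task fails ($s=1$) or succeeds ($s=2$). The true probability of success is $\Phi(\alpha_s+\gamma x)$, where $\Phi$ is the logistic function, $\alpha_1<\alpha_2$ and $\gamma>0$. The agent ignores the previous outcome and fits $\Phi(\theta_1+\theta_2x)$. This is a smooth variant of the effort problem of Esponda and Pouzo (2021), with the return to effort also unknown.

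## 4 Main Results

**Assumption 1.** Every policy is regular.

**Assumption 2.** The relevant policies are dense in $\mathcal G$.

**Assumption 3.** The map $B$ is not constant on any nonempty open set.

The last assumption says that inference does depend on behavior. It excludes correct specification, under which there is no feedback to study.

We say that the *sign condition* holds at a regular policy $g$ if
$$DB(g)=b\,w\quad\text{for some column }b\in\mathbb R^d\text{ and some row }w\in\mathbb R^n_+ .$$
In words, higher actions in different states all push the best-fit model in the same direction.

**Theorem 1.** *Under Assumptions 1–3, the following are equivalent.*

*(i) There is a robust statistic.*

*(ii) The sign condition holds at every policy.*

*(iii) $B=\psi\circ I$ for an increasing statistic $I$ and a continuous curve $\psi$.*

*When they hold, one may take*
$$I(g)=\int_0^1\left|\frac{d}{d\tau}B(\tau g)\right|d\tau, \tag{1}$$
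*and a statistic is robust if and only if it is a strictly increasing function of this $I$.*

In the one-parameter monotone case $B$ is increasing, and (1) reduces to $B(g)-B(0)$.

**Corollary 1.** *Suppose that Assumptions 1–3 hold, $d=1$, $Q$ is monotone, and the best-fit model increases with $m$ in the usual stochastic order. Then the robust statistics are exactly the statistics that are strictly increasing functions of the best-fit model.*

In particular, the mean action and the mean state are not robust unless they are functions of the estimate. The remaining results are local and do not use Assumptions 1–3.

**Theorem 2.** *Let the sign condition fail at an interior, regular, relevant policy $g^*$. Suppose that the parameters are shared across states at $g^*$, in one of two senses:*

*(a) there is a state $i$ with $J_r\,\partial_iB(g^*)\ne0$ for all $r\ne i$; or*

*(b) for every $s$, the rows of $J_s$ and $J_s'$ span $\mathbb R^d$.*

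*Then for every $\beta\in(0,1)$ outside a finite set there are a payoff $u$, rates $\rho_s>0$ and $\bar p>0$ such that the payoffs $u_p=u+p\rho_s(x-g_s^*)$, $0\le p\le\bar p$, have the following properties.*

1. *Each $u_p$ is supermodular in $(s,x)$ and increasing in $s$. Every increase in $p$ is an admissible positive shock.*
2. *There is a unique Berk–Nash equilibrium $m_{g^p}$, with $g^0=g^*$. In every state $s$, the action $g_s^p$ is strictly decreasing in $p$.*
3. *Let the agent have any full-support prior and follow any strategy that is optimal given her future learning. Almost surely, $x_t-g^p_{s_t}\to0$ and her posterior converges to the point mass at $B(g^p)$.*

*If every state identifies the parameter, then for all small $\beta$ the same holds with the flat subsidy $u_p=u+px$, and with $u_p$ also increasing in $s'$.*

Condition (a) says that the action in one state moves the fitted transitions out of every other state. The payoffs in the last sentence satisfy Ghosh's Assumption 1 in full. If $Q$ is monotone, property 2 implies that the whole equilibrium distribution falls in the usual stochastic order.

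For the last result, fix the models. Let $\mathcal Q$ be the set of true processes that have an interior, regular, relevant policy at which at least two states are informative. It is open in the $C^1$ topology. Let $\mathcal Q^-$ consist of those for which the sign condition fails at some such policy.

**Theorem 3.** *The set $\mathcal Q^-$ is open, and no process in it admits a robust statistic. If $d\ge2$, it is dense in $\mathcal Q$. If $d=1$, its closure contains every correctly specified process in $\mathcal Q$.*

**Short proof sketch.** By attaching stakes to transitions, we build an agent whose action in a chosen state responds to any chosen direction of belief. A statistic that rises for all such agents must have a gradient parallel to every row of $DB$. Conversely, the sign condition makes the form $\sum_s|\partial_sB|\,dg_s$ closed. Its potential is (1), and equilibrium becomes a fixed-point problem on an interval.

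For Theorem 2, we let the action in one state reinforce itself through beliefs, with a gain slightly above one. A second state offsets it. The offset keeps learning stable, while a subsidy that acts mainly through the second state pulls all actions down.

## 5 Analysis of Examples

**Example 1 (continued).** In the coordinates $(\theta(1),\theta(3))$ we have $B(g)=\frac18(3-g_1,\,2+g_3)$. This has rank two, so no statistic is robust.

More generally, let an agent fit i.i.d. models proportional to $\exp(\theta\cdot T(s'))$, where $1,T_1,\dots,T_d$ are linearly independent and the constraint $\theta\in\Theta$ does not bind. Every state identifies the parameter, and $B(g)$ matches the stationary mean of $T$. If she tracks only the mean state, $B$ is increasing for every monotone $Q$, and Corollary 1 applies whenever Assumption 3 holds. If she tracks the mean and the variance, Theorems 2 and 3 apply. For a generic $Q$, a flat subsidy then lowers every action of some agent who satisfies Ghosh's payoff assumption.

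**Example 2 (continued).** At an interior policy the agent fits both observed success rates exactly, provided the solution is interior to $\Theta$. Her estimated return to effort is
$$B_2(g)=\gamma+\frac{\alpha_2-\alpha_1}{g_2-g_1}.$$
It rises with $g_1$ and falls with $g_2$, so the sign condition fails. The rows of $J_s$ are multiples of $(1,g_s)$, and $J_s'$ adds the direction $(0,1)$. The policy is regular and relevant, and condition (b) holds. Theorem 2 therefore applies, however small the neglected persistence is.

**Remark.** Assumption 2 cannot be dropped. Let $n=2$ and $Q_\theta(2|s,x)=\theta_s$, with $\Theta$ a large enough square. The action in state $s$ depends only on $\theta_s$, and $B_s(g)=Q(2|s,g_s)$. The problem splits into two scalar ones. Both $g_1$ and $g_2$ are robust, although $DB$ can have rank two.

## 6 Concluding Remarks and Extensions

In the class studied here, the scalar parameter in Ghosh's theorem is essential. Further parameters are compatible with a robust prediction only if the estimates move along one curve, driven by one increasing index of behavior.

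**Restrictions on agents.** The payoff in Theorem 2 is tailored to the environment, and it must be very sensitive to beliefs when the misspecification is small. Predictions may survive if the analyst can bound that sensitivity, or knows that beliefs and actions are complements. Our results show that, without an index, some knowledge of this kind is needed.

**Ties and infinite state spaces.** The impossibility results remain true if agents with ties are allowed, since robustness then demands more. We have not characterized robustness for that larger class, or for a continuum of states.

## Appendix A. Mathematical Preliminaries

We write $y\gg0$ if all coordinates of $y$ are positive. The norm $|\cdot|$ is Euclidean, and $\mathbf 1$ is the vector of ones. The set $\mathcal G$ is convex and closed under coordinatewise maxima and minima. If $Q$ is monotone and $g\le g'$, then $m_{g'}$ stochastically dominates $m_g$, as one sees by iterating $Q_g$ and $Q_{g'}$ from a common state.

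A subspace of dimension at least two contains a nonzero vector orthogonal to $\mathbf 1$. Hence the sign condition fails exactly when the row space of $DB(g)$ contains a vector with entries of both signs. Failure is thus an open property.

We use three standard facts.

**(F1)** The stationary distribution of a strictly positive stochastic matrix depends smoothly on the matrix. A probability vector that is stationary up to an error $\delta$ is within $O(\delta)$ of it.

**(F2)** If $g$ is regular, then for $m$ in a weak neighborhood of $m_g$ the function $K(m,\cdot)$ is $C^2$-close to $K(m_g,\cdot)$. It has a unique minimizer $\theta(m)$, with uniform quadratic growth. Moreover $|\theta(m)-\theta(m')|=O(|\nabla_\theta K(m,\theta(m'))|)$ on that neighborhood.

**(F3)** If a matrix $T$ satisfies $T_{rr}+\sum_{s\ne r}|T_{rs}|\le-\gamma<0$ for all $r$, then $\|\mathrm{Id}+\tau T\|_\infty\le1-\gamma\tau$ for $0\le\tau\le1/\max_r|T_{rr}|$.

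**Lemma 1.** *Let $I:\mathcal G\to\mathbb R$ and $F:\mathcal G\to\mathbb R^k$ be $C^1$. Suppose that $\nabla I\ge0$ and $|DF(g)y|\le|\nabla I(g)\cdot y|$ for all $g,y$. Then $|F(g)-F(g')|\le|I(g)-I(g')|$ for all $g,g'$.*

*Proof.* Fix $\eta>0$ and put $I_\eta(g)=I(g)+\eta\mathbf 1\cdot g$. Assume that $I_\eta(g)\le I_\eta(g')$. The segment from $g$ to $\mathbf 1$ is increasing and contains a point $g''$ with $I_\eta(g'')=I_\eta(g')$. Integrating along it gives
$$|F(g'')-F(g)|\le I(g'')-I(g)\le I_\eta(g')-I_\eta(g).$$
If $g''\ne g'$, the two points are unordered. Consider the parallelogram
$$(a,b)\mapsto g'\wedge g''+a(g''-g')^++b(g'-g'')^+,\qquad a,b\in[0,1].$$
It lies in $\mathcal G$, and $I_\eta$ has positive partial derivatives in $a$ and $b$ on it. So the level set through $g'$ and $g''$ is the graph of a decreasing $C^1$ function $b(a)$. This is a path from $g'$ to $g''$ of $\ell^1$-length at most $n$. Its velocity $y$ satisfies $\nabla I\cdot y=-\eta\mathbf 1\cdot y$, so $|F(g'')-F(g')|\le\eta n$. Therefore $|F(g)-F(g')|\le|I_\eta(g)-I_\eta(g')|+\eta n$. Let $\eta\to0$. ∎

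**Lemma 2.** *If Assumption 1 holds and the sign condition holds everywhere, then (1) is $C^1$ and $\partial_sI=|\partial_sB|$. In particular, $|DB\,y|=|\nabla I\cdot y|$ for all $y$.*

*Proof.* Put $w_s=|\partial_sB|$, a Lipschitz function. Near an interior point where $DB\ne0$, the unit vector $b=DB\mathbf 1/|DB\mathbf 1|$ is smooth and $\partial_sB=w_sb$. Since $w_s=b\cdot\partial_sB$ and $b\cdot\partial_rb=0$,
$$\partial_rw_s=b\cdot\partial_r\partial_sB=\partial_sw_r.$$
At an interior point where $DB=0$, every $w_s$ attains its minimum, so its gradient vanishes if it exists. By Rademacher's theorem, $w$ has a symmetric Jacobian almost everywhere. A Lipschitz field with this property on a convex open set is a gradient, as mollification shows. Its potential extends to a $C^1$ function on $\mathcal G$. Normalize it to vanish at $0$ and integrate along the segment from $0$ to $g$. Since $w(\tau g)\cdot g=|DB(\tau g)g|$, the result is (1). ∎

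## Appendix B. Proofs

Part (i) constructs agents with prescribed feedback. Parts (ii)–(iv) prove the three theorems.

### (i) Auxiliary lemmas

Fix an interior regular policy $g^*$ and $\beta\in(0,1)$. Put $\theta^*=B(g^*)$ and $L=DB(g^*)$, and let $\mathcal F$ be the row space of $L$. Let $N=P'(\mathrm{Id}-\beta P)^{-1}$. For row vectors $k_s,h_s\in\mathbb R^n$, define
$$C_s=k_sJ_s'+h_sJ_s+\beta\sum_rN_{sr}\,k_rJ_r. \tag{2}$$
An $n\times n$ matrix $A$ is *feasible* if its rows are $A_s=C_sL/a_s$ for some $k,h$ and $a\gg0$.

Given a state $i$, let $A^\lambda$ be $A$ with row $i$ multiplied by $\lambda$. Call $A$ *damped* if, for some $i$, all other rows have $\ell^1$-norm at most $1/2$, and there are a norm on $\mathbb R^n$ and constants $\gamma,\tau_0>0$ such that
$$\|\mathrm{Id}+\tau(A^\lambda-\mathrm{Id})\|\le1-\gamma\tau\qquad(0\le\lambda\le1,\ 0\le\tau\le\tau_0). \tag{3}$$
In that case $\mathrm{Id}-A$ is invertible.

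**Lemma 3.** *Let $A$ be feasible and damped, and let $c\gg0$. There are payoffs $u_p=u+p\rho_s(x-g_s^*)$, $0\le p\le\bar p$, with $\rho_s=a_sc_s$, that have a unique equilibrium $m_{g^p}$ and satisfy properties 1 and 3 of Theorem 2. The path $g^p$ is smooth, $g^0=g^*$, and*
$$\left.\frac{dg^p}{dp}\right|_{p=0}=(\mathrm{Id}-A)^{-1}c.$$

*Proof.* Take $\varepsilon>0$ small enough that the bands $\Gamma_s=[g_s^*-\varepsilon,g_s^*+\varepsilon]$ are disjoint subsets of $(0,1)$, and let $\bar p=\varepsilon^2$. Constants in $O(\cdot)$ do not depend on $\varepsilon$ or $p$. We shrink $\varepsilon$ finitely many times below.

*Step 1: the payoff.* Write $\xi=x-g_s^*$, let $[\xi]$ be its projection onto $[-\varepsilon,\varepsilon]$, and let $z=|\xi-[\xi]|$. Define
$$\begin{aligned}\varphi(s,x,s')&=k_s(s')+[\xi]\,h_s(s'),\\ v_p&=\varphi(s,x,s')-\sum_rQ_{\theta^*}(r|s,x)\varphi(s,x,r)-\tfrac12a_s\xi^2+p\rho_s\xi,\\ u_p&=v_p-M(z+z^2)+M'(s-\beta s').\end{aligned}$$
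The function $v_p$ is bounded and Lipschitz in $x$, uniformly in $\varepsilon$. Passing from $s$ to $s+1$ raises the $x$-derivative of $-(z+z^2)$ by at least $\min\{1,2(g^*_{s+1}-g^*_s)\}$ almost everywhere. So $u_p$ is supermodular in $(s,x)$ for large $M$. Given $M$, it is increasing in $s$ for large $M'$. Neither bound depends on $\varepsilon$.

The last term of $u_p$ telescopes and affects no choice (compare Ng, Harada and Russell, 1999). We omit it from now on.

*Step 2: actions stay in the bands.* Restrict actions to the bands. The restricted value function is bounded independently of $M$ and of the belief. With this continuation value, the Bellman objective without the penalty is Lipschitz in $x\in[0,1]$, with a constant independent of $M$, $\varepsilon$ and the belief. If $M$ exceeds that constant, every maximizer of the penalized objective lies in the band. The restricted value function then solves the unrestricted Bellman equation.

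The same argument applies to the Bayesian agent. Her restricted value $V(s,\mu)$ is a supremum, over strategies, of $\mu$-integrals of uniformly bounded functions of $\theta$. It thus extends to a positively homogeneous function of finite measures that is Lipschitz in total variation. Her continuation term equals $\sum_{s'}V(s',Q_\theta(s'|s,x)\mu(d\theta))$, which is again uniformly Lipschitz in $x$.

Since the bands are ordered, optimal actions increase in $s$ at every belief. Raising $p$ to $p'$ changes the value function at a fixed belief by $O(\varepsilon)(p'-p)$. It therefore changes the slope of the Bellman objective by $(p'-p)(\rho_s+O(\varepsilon))>0$. This is a positive shock.

*Step 3: responses to beliefs.* Let $|\theta-\theta^*|=O(\varepsilon)$. For any actions in the bands, the expected flow payoff under $Q_\theta$ is $k_sJ_s(\theta-\theta^*)+O(\varepsilon^2)$, and the transition matrix is $P+O(\varepsilon)$. Hence
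$$V=(\mathrm{Id}-\beta P)^{-1}\big(k_rJ_r(\theta-\theta^*)\big)_r+O(\varepsilon^2).$$
On $\Gamma_s$, the Bellman objective $W$ then satisfies
$$W_x=C_s(\theta-\theta^*)-a_s\xi+O(\varepsilon^2),\qquad W_{xx}=-a_s+O(\varepsilon).$$
Let $\hat C$ have rows $C_s/a_s$, so that $A=\hat CL$. The optimal policy $R_p(\theta)$ is unique, and with coordinatewise projection,
$$R_p(\theta)=g^*+[\hat C(\theta-\theta^*)]+O(\varepsilon^2). \tag{4}$$

Now delete the penalty and the projection from the payoff, and consider the equations $V(s)=W(s,g_s)$ and $W_x(s,g_s)=0$. At $(\theta,p)=(\theta^*,0)$ they are solved by $(V,g)=(0,g^*)$. Their Jacobian in $(V,g)$ is block triangular, with diagonal blocks $\mathrm{Id}-\beta P$ and $-\mathrm{diag}(a)$. They therefore define a smooth policy $\tilde R(\theta,p)$, independent of $\varepsilon$, with $\partial_\theta\tilde R=\hat C$ and $\partial_p\tilde R=c$ at $(\theta^*,0)$. By concavity, $R_p(\theta)=\tilde R(\theta,p)$ whenever the latter lies in the bands.

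The implicit function theorem gives a smooth solution $g^p$ of $g=\tilde R(B(g),p)$, with the stated derivative. Since $g^p=g^*+O(\varepsilon^2)$, it lies in the bands and is an equilibrium. Put $\theta^p=B(g^p)$.

We claim that if $|y|_\infty\le3\varepsilon/2$ and $\theta=\theta^p+Ly+e$ with $|e|=O(\varepsilon^2)$, then
$$R_p(\theta)-g^p=A^\lambda y+O(\varepsilon|y|+|e|)\quad\text{for some }\lambda\in[0,1]. \tag{5}$$
If $|Ay|_\infty\le\varepsilon/2$, then $\tilde R(\theta,p)$ lies in the bands, and the mean value theorem gives (5) with $\lambda=1$. Otherwise $\varepsilon=O(|y|)$, so (4) gives $R_p(\theta)-g^p=[Ay]+O(\varepsilon|y|)$. Only coordinate $i$ of $Ay$ can exceed $\varepsilon$ in absolute value, so $[Ay]=A^\lambda y$ for some $\lambda$. This proves the claim.

*Step 4: uniqueness.* By (F1) and (F2), a stationary distribution supported on the bands has a unique best-fit model, within $O(\varepsilon)$ of $\theta^*$. Optimal actions are unique there. Thus the shocks are admissible, and every equilibrium is some $m_g$ with $g$ in the bands. Put $y=g-g^p$. Then $B(g)=\theta^p+Ly+O(\varepsilon|y|)$, and (5) gives $y=A^\lambda y+O(\varepsilon|y|)$. By (3),
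$$\|y\|\le(1-\gamma\tau_0+O(\varepsilon))\|y\|,$$
so $y=0$.

*Step 5: posteriors.* Let $m_t$ be the empirical distribution of $(s_k,x_k)_{k<t}$. We use the strong law for bounded martingale differences twice.

Applied to state counts, it shows that $m_t$ is stationary up to $o(1)$. By Step 2, (F1) and (F2), the best-fit model $\theta_t$ of $m_t$ is eventually unique and within $O(\varepsilon)$ of $\theta^*$.

Applied on a countable dense subset of $\Theta$, and extended by equicontinuity, it shows that the average log-likelihood is $-K(m_t,\theta)+o(1)$ uniformly in $\theta$, up to a term free of $\theta$. A full-support prior gives uniformly positive mass to balls of any fixed radius centered in $\Theta$. By quadratic growth, the posterior mass outside any fixed distance from $\theta_t$ tends to zero.

The discounted payoff of a strategy is Lipschitz in $\theta$, uniformly over strategies. So $V(s,\mu)$ is weakly continuous in $\mu$, and optimal actions are upper hemicontinuous. At a point mass there is nothing to learn. Consequently
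$$x_t-R_p(\theta_t)_{s_t}\to0\quad\text{almost surely}. \tag{6}$$

*Step 6: convergence.* Fix a path on which these conclusions hold. Write $\pi=\pi_{g^p}$ and define
$$\Delta=\limsup_t|x_t-g^p_{s_t}|\le2\varepsilon,\qquad Y_t(s)=\frac1{t\pi(s)}\sum_{k<t,\ s_k=s}(x_k-g_s^p).$$
By the strong law and (F1), the state frequencies $f_t$ equal $\pi+O(\Delta)+o(1)$. The same is true of the frequencies in a block $[t,(1+\tau)t)$, for fixed $\tau>0$. In particular $Y_t=O(\Delta)+o(1)$, and eventually $|Y_t|_\infty\le3\varepsilon/2$.

For smooth $F$, Taylor's theorem gives
$$\int F\,dm_t=\sum_sf_t(s)\,F(s,g^p_s+Y_t(s))+O(\Delta^2)+o(1).$$
Taking $F=Q$ and using (F1) yields $f_t=\pi_{g^p+Y_t}+O(\Delta^2)+o(1)$. Taking $F$ to be the integrand of $\nabla_\theta K$ and using (F2) then yields
$$\theta_t=B(g^p+Y_t)+O(\Delta^2)+o(1)=\theta^p+LY_t+O(\varepsilon\Delta)+o(1).$$
By (5) and (6), for some $\lambda_t\in[0,1]$,
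$$x_t-g^p_{s_t}=(A^{\lambda_t}Y_t)(s_t)+O(\varepsilon\Delta)+o(1). \tag{7}$$

Fix a small $\tau>0$ and let $t'=\lceil(1+\tau)t\rceil$. For $t\le k\le t'$ we have $Y_k=Y_t+O(\tau\Delta)+o(1)$. Sum (7) over this block, and let $\lambda$ be the average of $\lambda_k$ over its visits to state $i$. This gives
$$Y_{t'}=\Big(\mathrm{Id}+\frac\tau{1+\tau}(A^\lambda-\mathrm{Id})\Big)Y_t+\tau\,O((\varepsilon+\tau)\Delta)+o(1),$$
with constants independent of $\tau$ and of the path. Iterating over blocks and using (3), we obtain $\limsup_t\|Y_t\|=O((\varepsilon+\tau)\Delta)$. By (7), $\Delta=O((\varepsilon+\tau)\Delta)$. For small $\varepsilon$ and $\tau$ this forces $\Delta=0$. Hence $Y_t\to0$ and $\theta_t\to\theta^p$, which proves property 3. ∎

**Lemma 4.** *Let $g^*$ also be relevant. For all but finitely many $\beta$, every state $i$ and every $w\in\mathcal F$, one can choose $k$ and $h_i$ so that $C_iL=w$.*

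*Proof.* The entry $N_{ir}$ is rational in $\beta$ and equals $P'_{ir}$ at $\beta=0$. Outside a finite set of $\beta$, it is therefore nonzero whenever $P'_{ir}$ is. Put $k_i=0$ in (2). By relevance, $h_iJ_i+\beta\sum_{r\ne i}N_{ir}k_rJ_r$ ranges over all of $\mathbb R^d$. ∎

**Lemma 5.** *Let $\Lambda$ be robust, let $g^*$ be interior, regular and relevant, and put $\nu=\nabla\Lambda(g^*)$. Then $\nu\ge0$. If $\nu\ne0$, every row of $L$ is a multiple of $\nu$.*

*Proof.* Fix $\beta$ as in Lemma 4, a state $i$, and $w\in\mathcal F$ with $w_i<1$. Let $A_0$ have row $i$ equal to $w$ and all other rows zero. Taking $a_i=1$ and $a_r\to\infty$ for $r\ne i$ gives feasible matrices converging to $A_0$.

Use the coordinates $y_i$ and $\kappa y_r$ ($r\ne i$), with $\kappa$ large. In them, $A_0^\lambda-\mathrm{Id}$ satisfies the hypothesis of (F3), uniformly in $\lambda$. So matrices close to $A_0$ are damped.

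Lemma 3 and robustness give $\nu\cdot(\mathrm{Id}-A)^{-1}c\ge0$ for these matrices and all $c\gg0$. Let $e_i$ be the $i$th unit vector. Since $(\mathrm{Id}-A_0)^{-1}c=c+e_i\,(w\cdot c)/(1-w_i)$, passing to the limit yields
$$\nu+\frac{\nu_i}{1-w_i}\,w\ge0\qquad\text{for all }w\in\mathcal F\text{ with }w_i<1. \tag{8}$$
Taking $w=0$ gives $\nu\ge0$.

Suppose that $\nu_i>0$ and $\mathcal F\ne\{0\}$. If $w\in\mathcal F$ has $w_i=0$, then (8) applies to all its multiples, so $w=0$. Thus $\mathcal F$ is a line, spanned by some $w$ with $w_i=1$. Apply (8) to $tw$. Letting $t\uparrow1$ gives $w\ge0$, and letting $t\to-\infty$ gives $\nu\ge\nu_iw$.

If $\nu_r=0$, this inequality forces $w_r=0$. If $\nu_r>0$, the same argument at state $r$ gives $w_r>0$ and $\nu\ge\nu_rw/w_r$, whose $i$th coordinate reads $\nu_iw_r\ge\nu_r$. Hence $\nu=\nu_iw$. ∎

### (ii) Proof of Theorem 1

*(i) implies (ii).* Let $\Lambda$ be robust. Its gradient is nonzero on a dense open set. By Assumption 2 and Lemma 5, the sign condition holds on a dense set. Since failure is open, it holds everywhere.

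*(ii) implies (iii).* Let $I$ be given by (1). By Lemmas 1 and 2, $I$ is increasing and $C^1$, and $B=\psi\circ I$ with $\psi$ Lipschitz. By Assumption 3, $I$ is not constant on any nonempty open set.

*(iii) implies (i).* Consider an admissible positive shock. The set $\mathcal G_\Gamma=\mathcal G\cap\prod_s\Gamma_s$ is nonempty, compact and convex, so $I(\mathcal G_\Gamma)$ is a compact interval. On $B(\mathcal G_\Gamma)$, the optimal policies $R^0\le R^1$ are single-valued and take values in $\mathcal G_\Gamma$. They are continuous by the maximum theorem. Thus
$$f^j(\ell)=I(R^j(\psi(\ell))),\qquad j=0,1,$$
are continuous self-maps of that interval, with $f^0\le f^1$.

If $g$ is an equilibrium for agent $j$, then $I(g)$ is a fixed point of $f^j$. Conversely, let $\ell$ be a fixed point and put $g=R^j(\psi(\ell))$. Then $I(g)=\ell$, so $B(g)=\psi(\ell)$ and $g$ is an equilibrium. The least and greatest fixed points are $\min\{\ell:f^j(\ell)\le\ell\}$ and $\max\{\ell:f^j(\ell)\ge\ell\}$. Both increase with $j$, so $I$ is robust.

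*Uniqueness of the index.* A statistic that is a strictly increasing function of $I$ is robust by the last paragraph. Conversely, let $\Lambda$ be robust. By Lemmas 2 and 5, the vectors $\nabla\Lambda$ and $\nabla I$ are nonnegative and linearly dependent on a dense set, and hence everywhere. Put $\Sigma=\Lambda+I$. Both $|\nabla\Lambda\cdot y|$ and $|\nabla I\cdot y|$ are at most $|\nabla\Sigma\cdot y|$, so Lemma 1 gives $\Lambda=\phi_1(\Sigma)$ and $I=\phi_2(\Sigma)$.

Along the segment from $0$ to $\mathbf 1$, all three functions increase and $\Sigma$ takes all its values. So $\phi_1$ and $\phi_2$ are nondecreasing. They are strictly increasing, because otherwise $\Lambda$ or $I$ would be constant on a nonempty open set. Hence $\Lambda=\phi_1\circ\phi_2^{-1}\circ I$. ∎

### (iii) Proof of Theorem 2

*Step 1: a feasible matrix.* Under (a), let $i$ be the given state. Under (b), let $i$ be any state with $\partial_iB(g^*)\ne0$. There is $w\in\mathcal F$ with $w_i=1$ and $w_j<0$ for some $j$. If $\mathcal F$ is a line, this follows from the failure of the sign condition. Otherwise, start from any element with $w_i=1$ and add a suitable multiple of a nonzero element whose $i$th entry vanishes.

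For $\beta$ outside a finite set, we can choose $k,h$ so that $C_iL=w$ and each $w^r=C_rL$ with $r\ne i$ has $i$th entry $1$. Under (a), use Lemma 4 and then adjust each $h_r$, which enters only $C_r$. Under (b), the linear map $(k,h)\mapsto C$ in (2) is onto at $\beta=0$. It is rational in $\beta$, so it is onto for all but finitely many $\beta$.

Since $w_j<0$, there are $\alpha_r>0$ with $\sum_{r\ne i}w_r\alpha_r=-2$. For $\eta>0$, define the feasible matrix
$$A_i=(1+\eta)\,w,\qquad A_r=\eta\,\alpha_r\,w^r\quad(r\ne i).$$

*Step 2: it is damped.* Let $T=A^\lambda-\mathrm{Id}$. Since $w^r-w$ has $i$th entry zero,
$$\begin{aligned}w\cdot Ty&=\big(\lambda(1+\eta)-1-2\eta\big)\,w\cdot y+O(\eta)\max_{s\ne i}|y_s|,\\ (Ty)_r&=-y_r+\eta\alpha_r\,w\cdot y+O(\eta)\max_{s\ne i}|y_s|\qquad(r\ne i).\end{aligned}$$
Use the coordinates $w\cdot y$ and $\kappa y_r$ ($r\ne i$). The first row of $T$ then has diagonal entry at most $-\eta$ and other entries $O(\eta/\kappa)$. The remaining rows have diagonal entry $-1+O(\eta)$ and other entries $O(\kappa\eta)$. Choose $\kappa$ large and then $\eta$ small. By (F3), $A$ is damped.

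*Step 3: the response.* Column $i$ of $A-\mathrm{Id}$ has entries $\eta$ and $\eta\alpha_r$, all positive. So some $y\gg0$ close to $e_i$ has $c=(A-\mathrm{Id})y\gg0$. Lemma 3 gives an equilibrium path whose derivative at $p=0$ is $-y\ll0$. Reducing $\bar p$ proves properties 1–3.

*Step 4: the flat subsidy.* Suppose that every $J_s$ has rank $d$. Then for any $k$, $a$ and $\beta$, a choice of $h$ produces any matrix with rows in $\mathcal F$. Fix $A$ and $c$ as above, taking $w^r=w$, so that they do not depend on $\beta$. In Lemma 3, take $k_s(s')=s'$, replace $p\rho_s\xi$ by $px$, and put
$$a_s=\big(1+\beta(Ng^*)_s\big)/c_s,$$
which is positive for small $\beta$.

Two points in the proof of that lemma change. In its Step 2, raising $p$ to $p'$ changes the value by at most $(p'-p)/(1-\beta)$. The slope of the objective therefore rises by $(p'-p)(1+O(\beta))>0$. In its Step 3, $\partial_pV=(\mathrm{Id}-\beta P)^{-1}g^*$ at $(\theta^*,0)$, so that $\partial_p\tilde R=c$ as before.

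As $\beta\to0$, both $a$ and $h$ remain bounded. So $M$ and $M'$ can be chosen independently of $\beta$. Finally,
$$u_p(s,x,s'+1)-u_p(s,x,s')\ge1-\beta M'-O(\varepsilon)>0$$
for small $\beta$ and $\varepsilon$. ∎

### (iv) Proof of Theorem 3

At a regular policy, $B$ and $DB$ depend continuously on $Q$ in the $C^1$ topology. Regularity, relevance, informativeness and failure of the sign condition are open in $(Q,g)$. So $\mathcal Q^-$ is open. For $Q\in\mathcal Q^-$, Lemma 5 would force a robust statistic to have zero gradient on an open set, which is impossible.

Now fix $Q\in\mathcal Q$ and a policy $g$ as in the definition of $\mathcal Q$. Let $H$ be the Hessian of $K(m_g,\cdot)$ at $B(g)$. At that parameter, put
$$\sigma(s,s')=\nabla_\theta\ln Q_\theta(s'|s,g_s),\qquad\bar\sigma(s)=\sum_{s'}Q(s'|s,g_s)\,\sigma(s,s').$$
The first-order condition is $\sum_s\pi_g(s)\bar\sigma(s)=0$. Hence there is $\chi:\mathbb S\to\mathbb R^d$ with $\chi=\bar\sigma+Q_g\chi$.

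Perturb the true process by $(x-g_s)\eta_s(s')$, where each $\eta_s\in\mathbb R^n$ is small and sums to zero. This leaves $K(m_g,\cdot)$ unchanged, so $g$ stays regular and relevant, with the same informative states. Differentiate the first-order condition in $g_s$, using $d\pi_g\,(\mathrm{Id}-Q_g)=\pi_g\,dQ_g$. The perturbation changes column $s$ of $DB(g)$ by exactly
$$\pi_g(s)\,H^{-1}\sum_{s'}\eta_s(s')\big(\sigma(s,s')+\chi(s')\big). \tag{9}$$
Let $Z_s\subset\mathbb R^d$ be the subspace spanned by the sums in (9).

*Claim.* If $q\in\mathbb R^d$ is orthogonal to $Z_s$ for all states $s$ with at most one exception, then $J_sq=0$ for all non-exceptional $s$.

For such $s$, the quantity $q\cdot(\sigma(s,s')+\chi(s'))$ does not depend on $s'$. Its mean under $Q$ is $q\cdot\chi(s)$. Its mean under the fitted model is $\sum_rP_{sr}\,q\cdot\chi(r)$, because the score has mean zero there. So $q\cdot\chi$ is $P$-harmonic at all states but at most one. Since $P$ is strictly positive, a nonconstant function cannot be harmonic at a maximum or at a minimum. Thus $q\cdot\chi$ is constant. It follows that $q\cdot\sigma(s,\cdot)$ is constant with mean zero, which proves the claim.

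By relevance, no nonzero $q$ is annihilated by all $J_s$. The claim therefore implies that the $Z_s$ span $\mathbb R^d$. Since two states are informative, it also implies that at least two of the $Z_s$ are nonzero.

If $d\ge2$, there are consequently distinct states $s,r$ and linearly independent vectors in $Z_s$ and $Z_r$. Otherwise all nonzero $Z_s$ would be the same line. Scale the corresponding perturbations by $t$. Some $2\times2$ minor of $DB(g)$ is then a quadratic in $t$ with nonzero leading coefficient. For all small $t\ne0$, the rank is at least two and the sign condition fails.

If $d=1$ and $Q$ is correctly specified, then $B$ is constant near $g$, so $DB(g)=0$. By (9), an arbitrarily small perturbation gives two entries of $DB(g)$ opposite signs. ∎

## References

Acemoglu, D., and M. K. Jensen (2013): "Aggregate Comparative Statics," *Games and Economic Behavior* 81.

Acemoglu, D., and M. K. Jensen (2015): "Robust Comparative Statics in Large Dynamic Economies," *Journal of Political Economy* 123.

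Berk, R. H. (1966): "Limiting Behavior of Posterior Distributions when the Model Is Incorrect," *Annals of Mathematical Statistics* 37.

Christensen, F. (2019): "Comparative Statics and Heterogeneity," *Economic Theory* 67.

Echenique, F. (2002): "Comparative Statics by Adaptive Dynamics and the Correspondence Principle," *Econometrica* 70.

Echenique, F., and A. Li (2025): "Implicit Incentive Provision with Misspecified Learning: Theory and Application to Discrimination," arXiv:2512.01129.

Esponda, I., and D. Pouzo (2016): "Berk–Nash Equilibrium: A Framework for Modeling Agents with Misspecified Models," *Econometrica* 84.

Esponda, I., and D. Pouzo (2021): "Equilibrium in Misspecified Markov Decision Processes," *Theoretical Economics* 16.

Esponda, I., D. Pouzo, and Y. Yamamoto (2021): "Asymptotic Behavior of Bayesian Learners with Misspecified Models," *Journal of Economic Theory* 195.

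Ghosh, A. (2025): "Robust Comparative Statics with Misspecified Bayesian Learning," arXiv:2407.17037, version of March 14, 2025.

Heidhues, P., B. Kőszegi, and P. Strack (2018): "Unrealistic Expectations and Misguided Learning," *Econometrica* 86.

Milgrom, P., and J. Roberts (1994): "Comparing Equilibria," *American Economic Review* 84.

Milgrom, P., and C. Shannon (1994): "Monotone Comparative Statics," *Econometrica* 62.

Ng, A. Y., D. Harada, and S. Russell (1999): "Policy Invariance under Reward Transformations," *Proceedings of the 16th International Conference on Machine Learning*.

Samuelson, P. A. (1941): "The Stability of Equilibrium: Comparative Statics and Dynamics," *Econometrica* 9.

Whitmeyer, M. (2026): "Inverse Comparative Statics," arXiv:2612.26926.
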